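# A square-root law for graph coarsening by random maximal matchings: an application to political districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Districting problems, forward and inverse, are often reduced in size by repeatedly contracting a random maximal matching. We ask how many rounds this takes. One might expect logarithmically many when degrees are bounded, but the process creates its own high-degree vertices. On $n$-vertex trees of maximum degree three, we prove that the worst-case expected number of rounds is $n^{1/2+o(1)}$. For all bounded-degree planar graphs, we prove a bound of $O(n^{1-c})$ with an explicit $c>0$. We then analyze the population-weighted matchings of Smith and Boutilier (2024), which were designed to preserve population balance. They can require $\Omega(n)$ rounds on the square grid, and they can destroy every balanced districting of a tree before removing half of its vertices.

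## 1. Introduction

Coarsening replaces a large graph with a smaller one by merging adjacent vertices. Smith and Boutilier (2024) use it to make inverse optimization tractable for political districting. In each round they scan the edges in random order, greedily select a matching, and contract it. Rounds are repeated until the forward problem is small enough to solve. The scan order is either uniform or biased toward edges whose endpoints have low population.

This procedure is useful only if the graph shrinks quickly. Its known obstacle is a *hub*, a vertex with many leaves, which can absorb only one leaf per round. A bounded-degree graph has no large hubs, and its first round removes a constant fraction of its vertices. It is tempting to conclude that the later rounds do the same.

In this paper, we show that they need not. We determine the worst-case exponent on trees, bound it on planar graphs, and show that population weighting makes the worst case worse.

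### 1.1. Motivating example: how a hub grows

The following calculation is informal and is not used in the proofs. Consider a central vertex with $k$ neighbors, each carrying $\ell$ leaves. The neighbors need about $\ell$ rounds to absorb their leaves. If the center has degree $D\gg\ell$, it absorbs a given neighbor with probability about $1/D$ per round, and then inherits that neighbor's leaves. It therefore gains about $k\ell^2/D$ leaves in all, which suggests $D^2\approx k\ell^2$.

Thus many small hubs become one large hub, while the sum of squared degrees stays roughly constant. If this happens at every scale, a bounded-degree tree ends as a star with about $\sqrt n$ leaves. Our upper and lower bounds both make this conservation law precise.

### 1.2. Contributions

1. We show that the uniform rule needs $n^{1/2-O(1/\log\log n)}$ rounds, with high probability, on certain trees of maximum degree three (Theorem 1). This follows from an explicit lower bound valid for every rooted tree.
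2. We prove a matching upper bound. Every tree of maximum degree $\Delta$ needs $O(\sqrt{n(\Delta+\log n)})$ rounds in expectation (Theorem 2). We also prove a sublinear bound for bounded-degree planar graphs (Theorem 3).
3. We show that the population-weighted rule violates both upper bounds, and that it can lose population balance where the uniform rule keeps it (Theorems 4 and 5).

## 2. Literature Review

The relevant work concerns districting (Section 2.1), multilevel partitioning (Section 2.2), and the analysis of matchings and contractions (Section 2.3).

### 2.1. Coarsening for political districting

Swamy et al. (2023) coarsen districting instances with matchings that favor pairs of low combined population. Smith and Boutilier (2024) randomize this rule to obtain ensembles of coarsenings. In their experiments, uniform matchings gave more accurate inverse solutions than weighted ones. Their convergence theorem fixes the size of the coarsened graph and does not address the number of rounds needed to reach it. Coarsening also appears in the districting heuristic of Grove et al. (2023).

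### 2.2. Multilevel graph partitioning

Matching-based coarsening is central to multilevel partitioning (Hendrickson and Leland 1995); Buluç et al. (2016) survey the field. Karypis and Kumar (1995) analyze the resulting cuts on meshes, under simplifying assumptions about the matchings.

The closest work to ours concerns *stalling*. Abou-Rjeili and Karypis (2006) document slow coarsening on power-law graphs, and LaSalle et al. (2015) and Davis et al. (2020) counter it by also merging vertices at distance two. These works are motivated by inputs that already contain high-degree vertices. We know of no earlier polynomial lower bound for random matchings on bounded-degree inputs, and no earlier sublinear upper bound for bounded-degree trees or planar graphs.

### 2.3. Greedy matching and tree contraction

Dyer and Frieze (1991) and Dyer et al. (1993) study the size of a single random greedy matching. We use the standard recursion for this process on trees, but we must follow the degrees through many rounds.

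Parallel tree contraction (Miller and Reif 1985) and topology trees (Frederickson 1985) reduce trees in logarithmically many stages. In particular, suitably chosen matchings, not necessarily maximal, contract any tree of maximum degree three in $O(\log n)$ rounds. One contracts the two sides of a balanced edge recursively and in parallel. The delay in Theorem 1 is therefore caused by the rule.

## 3. Models

We define the two coarsening rules (Section 3.1) and fix notation for trees (Section 3.2).

### 3.1. The coarsening process

Let $G$ be a connected simple graph with $n\ge2$ vertices, called *units*, and populations $p_v>0$. We write $d_v$ for the degree of $v$.

**Definition 1 (Round).** Each edge receives an independent exponential clock. Edges are scanned in increasing clock order, and an edge is selected if both endpoints are still unmatched. The resulting maximal matching $M$ is contracted, populations are added, and parallel edges are merged. Under the *uniform rule*, all clocks have mean $1$. Under the *weighted rule*, the clock of $uv$ has mean $p_u+p_v$.

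These are the rules of Smith and Boutilier (2024), up to a common rescaling of the clocks. Let $G_t$ be the graph after $t$ rounds, and let $m_t$ be its number of edges. Let $T$ be the first $t$ for which $G_t$ is a single vertex.

**Proposition 1.** *Under either rule:*

1. *Each vertex of $G_t$ contains at most $2^t$ units, and $T\le t+m_t$.*
2. *If $G$ is a tree and $G_t$ has a vertex of degree $d\ge1$, then $T\ge t+d$.*
3. *If $G$ is a tree containing a path of $j$ edges whose interior vertices have degree two, then at most $2+(2/3)^tj$ of these edges remain after $t$ rounds.*

*Proof.* Each round merges vertices in pairs and removes at least one edge, which gives (1). For (2), the $d$ edges remain distinct and share a vertex until contracted, so each round contracts at most one of them. For (3), each edge joining two interior vertices equals or meets a selected edge of the path. A selected edge accounts for at most three of them. Hence the excess of the path's length over two falls by at least a third per round. ∎

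We also use Ville's maximal inequality. A nonnegative supermartingale $(W_t)$ with maximum $W^*$ satisfies
$$\Pr(W^*\ge\lambda W_0)\le1/\lambda,\qquad\text{and hence}\qquad \mathbb E\,(W^*)^\gamma\le2W_0^\gamma\quad(0<\gamma\le\tfrac12).\tag{1}$$

### 3.2. Rooted trees

If $G$ is a tree, fix a root unit and root $G_t$ at the vertex containing it. In the current tree, $h(u)$ is the depth of $u$ and $c_u$ is its number of children. In sums over edges $uv$ of a rooted tree, $u$ is the parent. Contracting $uv$ creates a vertex with $c_u+c_v-1$ children. An unmatched vertex keeps its number of children, and no depth increases.

## 4. Analysis of the Uniform Rule

We prove the lower bound (Section 4.1), the matching upper bound (Section 4.2), and the planar bound (Section 4.3). The three supporting propositions are proved in the Electronic Companion.

### 4.1. A lower bound

The conservation law survives in the lower-bound direction if squared degrees are discounted by depth.

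**Proposition 2.** *Let $G$ be a rooted tree, let $0<\theta<1/3$, and put*
$$Z(G)=\sum_u\theta^{h(u)}\binom{c_u+1}{2}.$$
*Under the uniform rule, for every $s>0$,*
$$\Pr(T\le s)\le\frac{2s^2}{(1-3\theta)\,Z(G)}.$$

For a complete $b$-ary tree of height $H$, we have $Z\ge(b\theta)^{H-1}$. Thus complete $4$-ary trees already need polynomially many rounds, and the exponent in this bound tends to $1/2$ as $b$ grows. To reach degree three, we let the first rounds build the large branching factor.

**Theorem 1.** *For every large $n$, there is a tree with at most $n$ vertices and maximum degree three on which the uniform rule satisfies*
$$T\ge n^{1/2-O(1/\log\log n)}$$
*with probability $1-o(1)$.*

*Proof.* Put $j=\lfloor\frac12\log_2\log_2n\rfloor$, $b=2^j$ and $\tau=2bj$. Let $H$ be the largest integer with $2^{\tau+1}b^H\le n$. For large $n$ we have $H>4b$.

Start from the complete binary tree of height $jH$. For $i=1,\dots,H$, replace each edge between levels $ij-1$ and $ij$ with a path of $2^\tau$ edges, called a *corridor*. The remaining edges are *short*. They form subtrees of $b-1$ units, called *cells*. The resulting tree has at most $n$ units.

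*Most short edges are contracted.* Consider a short edge still present in $G_t$, where $t<\tau$. Its two endpoints together form a connected set $S$ of at most $2^\tau$ units. This set cannot cross a corridor, so its units of degree three lie in one cell. The number of edges leaving $S$ is therefore
$$2+\sum_{v\in S}(d_v-2)\le b+1.$$
The short edge precedes all of these, and is thus selected, with probability at least $1/(b+2)\ge1/(2b)$. It survives $\tau$ rounds with probability at most $\mathrm e^{-j}$.

*The potential after $2\tau$ rounds is large.* By Proposition 1(3), each corridor now has at most two edges. Mark the $b^{H-4b}$ units at level $j(H-4b)$ of the binary tree. Each has more than $2^{2\tau}$ descendants. By Proposition 1(1), the vertex of $G_{2\tau}$ containing a marked unit $x$ has a child edge that lies below $x$. These edges are distinct for distinct marked units. Since $\binom{c+1}2\ge c$,
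$$Z(G_{2\tau})\ge\sum_{x\text{ marked}}\theta^{\,2H+S_x},$$
where $S_x$ counts the surviving short edges above $x$.

We have $\mathbb E S_x\le jH\mathrm e^{-j}$. By Markov's inequality, the average of the $S_x$ is at most $H$ with probability at least $1-j\mathrm e^{-j}$. On this event, Jensen's inequality with $\theta=1/4$ gives
$$Z(G_{2\tau})\ge z:=b^{H-4b}\,64^{-H}.$$
Here $b^H\ge n/(2^{\tau+1}b)$, $b^{4b}=2^{2\tau}$, $\tau=o(\log n/j)$, and $64^H\le n^{6/j}$. Hence $z\ge n^{1-O(1/j)}$.

Applying Proposition 2 to $G_{2\tau}$ with $s=\sqrt{z/j}$ yields $\Pr(T\le s)\le j\mathrm e^{-j}+8/j=o(1)$. ∎

### 4.2. A matching upper bound

Put $A=24\ln n$, where $n$ is the original number of units. For a rooted tree with $m$ edges, define
$$\Phi=\sum_u\binom{c_u}2,\qquad \Psi=\sum_{uv}\min\{c_u,\,2Ac_v\},\qquad W=\Phi-2\Psi+56Am.$$
The main term $\Phi$ counts pairs of siblings. The term $\Psi$ corrects for vertices whose children are usually matched elsewhere, since such vertices can merge quickly despite their high degree.

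**Proposition 3.** *Under the uniform rule on a tree, $W_t=W(G_t)$ is a supermartingale.*

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under the uniform rule, for every $n$-vertex tree of maximum degree $\Delta$ and every $\lambda\ge1$. With probability at least $1-1/\lambda$,*
$$m_t\le\frac{C\lambda\,n(\Delta+\log n)}{t}\ \text{ for all }t\ge1,\qquad T\le C\sqrt{\lambda\,n(\Delta+\log n)}.$$
*Moreover, $\mathbb E T\le C\sqrt{n(\Delta+\log n)}$.*

*Proof.* Since $0\le\Psi\le2Am$, we have $W\ge\Phi+m\ge0$ and $W_0=O(n(\Delta+\log n))$.

Let $K$ be the number of vertices that have children, and choose one child edge for each. Those chosen at even depths form a matching, as do those chosen at odd depths. A maximal matching has at least half the size of any matching, so
$$|M|\ge K/4.\tag{2}$$
By Cauchy–Schwarz, $m^2\le K\sum_uc_u^2=K(2\Phi+m)\le2KW$. Hence $|M|\ge m^2/(8W)$.

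While edges remain, $1/m_t$ therefore increases by at least $1/(8W^*)$ per round. This gives $m_t\le8W^*/t$. Taking $t=\lceil\sqrt{8W^*}\rceil$ in Proposition 1(1) gives $T\le7\sqrt{W^*}$. Now apply (1). ∎

**Remark 1.** For every fixed $\Delta\ge3$, Theorems 1 and 2 show that the largest value of $\mathbb ET$ over trees with at most $n$ vertices is $n^{1/2+o(1)}$. Since $m_t\ge T-t$, they also show that the factor $1/t$ in Theorem 2 cannot be replaced with $1/t^{1+\epsilon}$ for any fixed $\epsilon>0$.

### 4.3. Planar graphs

Outside trees, we use a less precise estimate that holds in every graph.

**Proposition 4.** *One round of the uniform rule on a graph with edge set $E$ satisfies*
$$\mathbb E\sum_{uv\in M}d_ud_v\le10\sum_{uv\in E}\min\{d_u,d_v\}.$$

**Theorem 3.** *On a connected $n$-vertex planar graph of maximum degree $\Delta$, the uniform rule satisfies $\mathbb ET=O\big(n(\Delta/n)^{1/242}\big)$.*

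*Proof.* Chiba and Nishizeki (1985) show that $\sum_{uv\in E}\min\{d_u,d_v\}\le2am$ in a graph with $m$ edges and arboricity $a$. Each $G_t$ is planar, so $a\le3$.

Let $Q_t$ be the sum of squared degrees in $G_t$. A merged vertex has degree at most $d_u+d_v$, and other degrees do not increase. Proposition 4 therefore gives
$$\mathbb E[Q_{t+1}\mid G_t]\le Q_t+120m_t.$$
The matched vertices cover all edges, so Cauchy–Schwarz gives $m_t^2\le2|M|Q_t$. Thus
$$m_{t+1}\le m_t-\frac{m_t^2}{2Q_t}.$$
With $x=m_t/Q_t$, we have $(1+120x)(1-x/2)^{240}\le1$. Hence $Y_t=Q_tm_t^{240}$ is a supermartingale.

Put $y=(Y^*)^{1/242}$. While $m_t\ge y$,
$$m_t-m_{t+1}\ge\tfrac12(m_t/y)^{242}\ge m_t^2/(2y^2).$$
Taking reciprocals shows that $m_t\le y$ at $t=\lceil2y\rceil$, so $T\le3y+1$. Finally, $Y_0\le2\Delta(3n)^{241}$, and (1) completes the proof. ∎

## 5. Application to Political Districting

We now consider the weighted rule. A districting partitions the graph into $L$ connected parts, where $L\ge2$ is fixed. Its *population imbalance* $\rho$ is the largest relative deviation of a district's population from the mean.

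### 5.1. Population balance

Weighting encourages light vertices to pair with each other. Because the matching must be maximal, the heavy vertices are then forced to pair with each other too.

**Theorem 4.** *There are arbitrarily large $n$-vertex trees with maximum degree $O(\log n)$, populations in $\{1,n^2\}$, and a districting with $\rho=0$, for which the following statements each hold with probability $1-o(1)$. Here $r=\Theta(\log n)$.*

1. *Under the weighted rule, $T=\Omega(n/\log n)$. Moreover, $G_r$ has more than $n/2$ vertices, and all its districtings have $\rho\ge L-1-L/n$.*
2. *Under the uniform rule, $T=O(\sqrt n\log n)$, and each $G_t$ with $t\le2r$ has a districting with $\rho=o(1)$.*

The largest possible imbalance is $L-1$, so the loss in (1) is asymptotically complete.

*Proof.* Take a path, the *spine*, of $N$ units, where $L$ divides $N$. Put $r=\lceil\log_{3/2}N\rceil$. Join each spine unit to the center of its own star with $2r$ leaves, so that $n=N(2r+2)$. Spine units have population $n^2$, and all other units have population $1$. Cutting the spine into equal parts gives $\rho=0$.

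(1) Call a round *regular* if no edge between the spine and a center is selected. After $t<r$ regular rounds, each center has population $t+1$ and still has a leaf. Its edge to the spine can be selected only if it precedes that leaf's edge, which has probability at most $(r+1)/n^2$. Thus the first $r$ rounds are regular with probability at least $1-Nr(r+1)/n^2=1-o(1)$.

A regular round selects a maximal matching of the spine, and so contracts at least a third of its edges. After $r$ such rounds the spine is one vertex of degree $N$, whence $T\ge N$. This vertex holds at least a fraction $1-1/n$ of the population, which gives the bound on $\rho$. The graph still has $1+N(r+1)>n/2$ vertices.

(2) Theorem 2 with $\lambda=\log n$ gives the bound on $T$. Each center has $2r+1$ edges, so for $t\le2r$ no branch off the spine is fully contracted. A vertex of $G_t$ containing $j$ spine units therefore has degree at least $j$. Proposition 1(2) gives $j\le T=o(N)$. Cutting at the surviving spine edges nearest the original cuts gives $\rho=o(1)$. ∎

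### 5.2. The square grid

With unrestricted populations, the weighted rule also stalls on a mesh. The populations below are exponentially large. The example shows that no sublinear guarantee for this rule can depend on the adjacency graph alone.

**Theorem 5.** *There are populations on the $k\times k$ grid, with $n=k^2$, for which the weighted rule satisfies $T=\Omega(n)$ with probability $1-o(1)$.*

*Proof.* Form a path by traversing the odd rows in alternating directions, joining them through the first or last column. In each odd row $i\le k-2$, and for each positive multiple $c$ of three with $c+1<k$, replace the edge between columns $c$ and $c+1$ with a detour through row $i+1$. A unit in row $i+1$ between two consecutive detours has all four neighbors on the path.

The path has at least $n/2$ units. Let $x_1,\dots,x_N$ be its longest initial segment with $N=2^r$ a power of two. Then $N>n/4$, and $\Omega(n)$ units outside this segment have all their neighbors in it. Call them *enclosed*. Put $R=n^4$, give $x_i$ population $R^i$, and give every other unit population $R^{N+1}$.

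Suppose the segment currently consists of an even number of equal consecutive blocks $y_1,y_2,\dots$, each forming a vertex. An edge has rank $i$ if it joins $y_i$ to an earlier block, and infinite rank if it has an endpoint outside the segment. For two edges of different ranks, the higher-ranked clock has mean at least $R/2$ times the other. It comes first with probability at most $2/R$.

If edges are scanned in order of rank, then $y_1y_2,y_3y_4,\dots$ are selected, and the block structure persists. There are at most $4n^2$ pairs of edges. Hence this happens in each of the first $r$ rounds with probability at least $1-8n^2r/R$.

The segment is then a single vertex. No enclosed unit has been matched, so all of them are now leaves of this vertex. Each requires a separate round. ∎

**Remark 2.** Theorems 4(1) and 5 also hold, with probability one, when edges are sorted deterministically by combined population. That order satisfies the events used in both proofs.

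## 6. Conclusion

Bounded degree does not guarantee fast coarsening by random maximal matchings. On trees, the sum of squared degrees governs the process, and the worst-case exponent is exactly $1/2$. On bounded-degree planar graphs, the uniform rule remains sublinear, whereas population weighting can make it linear.

These are worst-case results, and they do not bear on the three-round Iowa computation of Smith and Boutilier (2024). We have not determined the planar exponent, which lies between $1/2$ and $241/242$. It also remains open whether the uniform rule stalls on grids or random Delaunay triangulations, and whether the weighted rule stalls on bounded-degree graphs with equal populations.

# Electronic Companion

## EC.1. Proofs

When analyzing one round, we condition on the current graph. A prime denotes a value after the round.

### EC.1.1. Proof of Proposition 2

We show that, away from the root, the expected gains in $Z$ exceed its losses. We then bound the variance of the gains.

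*Step 1: one round.* For an edge $e=uv$, let $a_e\le c_u+c_v+1$ be the number of edges meeting $e$, including $e$ itself. Put
$$g_e=\theta^{h(u)}c_va_e/3.$$
After the round, an unmatched vertex $u$ contributes at least $\theta^{h(u)}\binom{c_u}2$ to $Z'$. A matched pair $uv$ contributes at least $\theta^{h(u)}\binom{c_u+c_v}2$. Since $c_u\ge1$ and $\theta\le1/3$,
$$\binom{c_u+c_v}2-\binom{c_u}2-\theta\binom{c_v}2\ \ge\ c_uc_v+\frac23\binom{c_v}2\ =\ \frac{c_v(3c_u+c_v-1)}3\ \ge\ \frac{c_va_e}3.$$
Using $\binom{c+1}2=\binom c2+c$, we obtain
$$Z'\ge Z-\sum_u\theta^{h(u)}c_u+\sum_{e\in M}g_e.$$

Let $I_e$ indicate that $e$ has the earliest clock among the $a_e$ edges meeting it. Then $\mathbb EI_e=1/a_e$, and $I_e=1$ implies $e\in M$. Put
$$X=\sum_eg_eI_e,\qquad \mu=\mathbb EX=\frac13\sum_{v\ne\mathrm{root}}\theta^{h(v)-1}c_v.$$
It follows that
$$Z'\ge Z-c_{\mathrm{root}}+X-3\theta\mu.\tag{EC.1}$$

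*Step 2: variance.* Consider distinct edges $e$ and $f$. If they meet, then $I_eI_f=0$, so the covariance is negative. If no edge meets both, the indicators are independent.

Otherwise, exactly one edge meets both, because the graph is a tree. For $I_eI_f=1$, the earliest of the $a_e+a_f-1$ relevant clocks must belong to $e$ or $f$. Hence
$$\mathbb EI_eI_f=\frac{1/a_e+1/a_f}{a_e+a_f-1},\qquad \operatorname{Cov}(I_e,I_f)=\frac1{a_ea_f(a_e+a_f-1)}\le\frac1{a_e^2a_f}.$$
For fixed $e$, there are fewer than $a_e$ choices of the connecting edge. If its far endpoint is $z$, there are fewer than $d_z$ choices of $f$, each with $a_f\ge d_z$. These covariances therefore sum to at most $1/a_e$. Also $\operatorname{Var}I_e\le1/a_e$. Consequently,
$$\operatorname{Var}X\le2\mu\max_eg_e.$$
If all degrees are at most $s$, then $g_e\le2s^2/3$, so $\operatorname{Var}X\le2s^2\mu$.

*Step 3: all rounds.* We use the inequality of Dubins and Savage (1965). If $D_t$ are martingale differences with conditional variances $V_t$, and $\alpha,\beta>0$, then
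$$\Pr\Big(\sum_{t<N}D_t\ge\alpha+\beta\sum_{t<N}V_t\ \text{ for some }N\Big)\le\frac1{1+\alpha\beta}.$$

Set $D_t=\mu_t-X_t$ when $G_t$ has maximum degree at most $s$, and $D_t=0$ otherwise. Put $\eta=1-3\theta$. We may assume $Z(G)>s^2$, since otherwise the claim is trivial.

Suppose $T\le s$. By Proposition 1(2), every degree throughout the process is at most $s$. Thus the values of $c_{\mathrm{root}}$ sum to at most $s^2$. Summing (EC.1) and using $Z(G_T)=0$ gives
$$\sum_{t<T}D_t\ \ge\ Z(G)-s^2+\eta\sum_{t<T}\mu_t\ \ge\ Z(G)-s^2+\frac{\eta}{2s^2}\sum_{t<T}V_t.$$
Therefore
$$\Pr(T\le s)\le\Big(1+\frac{\eta\,(Z(G)-s^2)}{2s^2}\Big)^{-1}\le\frac{2s^2}{\eta Z(G)}.\qquad∎$$

### EC.1.2. Proof of Proposition 3

Assume the current tree has an edge. Call a vertex *inner* if it has a child, and a *leaf* otherwise. Write $c_u=\ell_u+k_u$, where $\ell_u$ counts leaf children and $k_u$ counts inner children. With $K$ inner vertices,
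$$\sum_uk_u=K-1,\qquad m=\sum_u\ell_u+K-1.$$

Let $P_e=\Pr(e\in M)$. An edge at $u$ can be selected only if it precedes every other edge from $u$ to a leaf child. Hence the parent edge of $u$ is selected with probability at most $1/(\ell_u+1)$. If $\ell_u\ge1$, then every edge at $u$ is selected with probability at most $1/\ell_u$, and $u$ is always matched.

*Step 1: selection probabilities.* Fix $u$. For each neighbor $w$, run the scan in the component of $w$ after deleting $u$. Let $\sigma_w$ be the clock value at which $w$ is matched there, or $\infty$ if it is never matched. Define
$$F_w(x)=\Pr(\sigma_w>x),\qquad B_w(x)=\int_0^x\mathrm e^{-y}F_w(y)\,dy.$$
Until $u$ is matched, these independent scans agree with the full scan. Thus $u$ is matched along the earliest edge $uw$ whose clock is less than $\sigma_w$. For every neighbor $v$ of $u$,
$$P_{uv}=\int_0^\infty\mathrm e^{-x}F_v(x)\prod_{w\sim u,\ w\ne v}(1-B_w(x))\,dx.\tag{EC.2}$$
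For a child $w$, the time $\sigma_w$ lies between the first clock on its child edges and the first clock on its leaf edges. Hence
$$\mathrm e^{-c_wx}\le F_w(x)\le\mathrm e^{-\ell_wx}.\tag{EC.3}$$

*Step 2: inherited leaves.* We claim that, with both sums over the children of $u$,
$$c_u\sum_v\ell_vP_{uv}\le\sum_wc_w.\tag{EC.4}$$
Consider distinct children $v,w$ with $\ell_v\ge c_w$. Then $F_v\le F_w$ and $B_v\le B_w$, so (EC.2) gives $P_{uv}\le P_{uw}$.

Now label any two children so that $P_{uv}\ge P_{uw}$. Either equality holds or $\ell_v<c_w$. In both cases,
$$(\ell_v-c_w)P_{uv}+(\ell_w-c_v)P_{uw}\le(\ell_v-c_v+\ell_w-c_w)P_{uw}\le0.$$
Summing over pairs, and including the nonpositive terms with $v=w$, gives $\sum_{v,w}(\ell_v-c_w)P_{uv}\le0$. Since $\sum_vP_{uv}\le1$, this proves (EC.4).

*Step 3: the main cancellation.* We have
$$\Phi'-\Phi=\sum_{uv\in M}(c_u-1)(c_v-1)\le\sum_{uv\in M}\big[c_u\ell_v-(c_u-1)+c_uk_v\big].$$
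By (EC.4), the first terms have total expectation at most $m\le\sum_u\ell_u+K$.

An inner vertex $u$ is matched to a child with probability at least $\ell_u/(\ell_u+1)$. The expected amount subtracted for $u$ is therefore at least
$$(c_u-1)\frac{\ell_u}{\ell_u+1}\ge\ell_u-2.$$
The leaf counts cancel, leaving
$$\mathbb E(\Phi'-\Phi)\le3K+\mathbb E\sum_{uv\in M}c_uk_v.\tag{EC.5}$$

*Step 4: open vertices.* A child $w$ of an inner vertex $z$ is *small* if $c_w\le c_z/A$, and *large* otherwise. Call $z$ *open* if at least half its children are small. We claim that
$$P_e\le13/c_z\quad\text{for every edge $e$ at an open vertex $z$}.\tag{EC.6}$$
If $c_z<A$, the small children are leaves, and $P_e\le2/c_z$.

Otherwise $c_z\ge A>16$. Put $x_0=A/(2c_z)$. A small child $w$ has $c_w+1\le1/x_0$, so (EC.3) gives $B_w(x)\ge\min\{x,x_0\}/3$. At least $c_z/4$ small children are not endpoints of $e$. Formula (EC.2), applied at $z$, gives
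$$P_e\le\int_0^\infty\mathrm e^{-x}\,\mathrm e^{-c_z\min\{x,x_0\}/12}\,dx\le\frac{12}{c_z}+\mathrm e^{-A/24}\le\frac{13}{c_z}.$$

*Step 5: the remaining term in (EC.5).* Only edges $uv$ with $v$ inner contribute. For such an edge, let $z$ be the endpoint with more children, taking the parent in a tie, and let $\bar z$ be the other endpoint.

If $z$ is open, then $c_uk_vP_{uv}\le13k_v$. These edges contribute at most $13K$ in total.

Otherwise call the edge *blocked*. More than half the children of $z$ are large, and hence inner, so $c_z\le2k_z$. Let $N_e\ge c_z/2-1$ be the number of large children of $z$ other than $\bar z$, and put $\Gamma_e=N_e(c_{\bar z}-1)$. Since $1\le c_{\bar z}\le c_z$,
$$c_uk_v\le c_zc_{\bar z}\le2\Gamma_e+3c_z\le2\Gamma_e+6k_z.$$
Let $\Gamma$ be the sum of $\Gamma_e$ over the blocked edges in $M$. Their vertices $z$ are distinct, so (EC.5) gives
$$\mathbb E(\Phi'-\Phi)\le22K+2\,\mathbb E\Gamma.\tag{EC.7}$$

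*Step 6: the change in $\Psi$.* An edge to a leaf contributes zero to $\Psi$, so its term cannot decrease. Consider the $K-1$ other edges.

Contracting $uv$ removes a term of at most $2A(\ell_v+k_v)$. Since $\ell_vP_{uv}\le1$, the expected total removed is at most $4AK$.

For an edge that is not contracted, the number of children at each endpoint falls by at most one. Its term therefore falls by at most $2A$.

More is true when $w$ is counted in $N_e$ for a blocked edge $e\in M$. The edge $zw$ survives, and its old term is $c_z$. Its upper endpoint now has $c_z+c_{\bar z}-1<2Ac_w$ children. Its new term is thus at least $c_z+(c_{\bar z}-1)-2A$. These edges $zw$ are distinct for distinct $e\in M$. Summing the changes,
$$\mathbb E(\Psi'-\Psi)\ge\mathbb E\Gamma-6AK.\tag{EC.8}$$

Finally, the deterministic bound (2) gives $m'-m\le-K/4$. Combining it with (EC.7) and (EC.8),
$$\mathbb E(W'-W)\le22K+12AK-14AK\le0.\qquad∎$$

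### EC.1.3. Proof of Proposition 4

Regard clock values as time. Call an edge *live* while both endpoints are unmatched. By memorylessness, each live edge is selected at rate one.

For a non-isolated vertex $u$, let $q_u$ be the first time at which fewer than $d_u/2$ of its edges are live. Before $q_u$, the vertex $u$ is matched at rate at least $d_u/2$. It is matched at most once, so optional stopping gives $\mathbb Eq_u\le2/d_u$. By optional stopping again, any given edge is selected by time $q_u$ with probability at most $2/d_u$.

Let $H_u$ be the event that $u$ is still unmatched at time $q_u$. On this event, more than half its neighbors have been matched. A neighbor $w$ is matched by time $q_u$ with probability at most $\min\{1,2d_w/d_u\}$. Markov's inequality gives
$$d_u^2\Pr(H_u)\le4\sum_{w\sim u}\min\{d_u,d_w\}.$$

Put $S=\sum_{uv\in E}\min\{d_u,d_v\}$, and assign each edge $uv$ to an endpoint $u$ with $d_u\ge d_v$. Selections of this edge by time $q_u$ contribute at most $2d_v$ to the expectation in the proposition. Their total is at most $2S$.

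If an edge assigned to $u$ is selected after $q_u$, then $H_u$ occurs. There is at most one such edge for each $u$, and it contributes at most $d_u^2$. These selections contribute at most $\sum_ud_u^2\Pr(H_u)\le8S$ in expectation. The total is at most $10S$. ∎
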